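\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{Note on Thompson sampling and the effective size\\ of a networked population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An epidemic yields one stream of data, but each period of that stream records many individuals. We determine how much these individuals help in learning to allocate treatment online. We consider $L$ individuals on a contact network, with conditionally independent transitions, feasible allocations that do not depend on their states, and per capita utility discounted by a fixed factor $\gamma$. The model is correctly specified, has $q$ shared parameters, and has divergences comparable to a possibly singular quadratic form. We analyse Thompson sampling with exact posterior draws, exact planning and geometric holding times. Up to logarithmic factors, its Bayes regret over $T$ periods is at most of order $q(1+\sigma T^{1/2})$, where $\sigma$ depends only on the network and on $\gamma$. For every network and every $T\ge q^2$, this is optimal up to logarithmic factors in the worst case over models. No identifiability, mixing or recurrence is assumed. The effective population size $\sigma^{-2}$ has a phase transition. Under homogeneous mixing with growth factor $R>1$, it is of order $L$ if $\gamma R<1$, of order $L/\log^2L$ if $\gamma R=1$, and of order $L^{\log(1/\gamma)/\log R}$ if $\gamma R>1$. The same exponents hold on sparse Erd\H{o}s--R\'enyi networks. On Barab\'asi--Albert networks with at least two edges per new vertex, the effective size is $L^{o(1)}$.
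\end{abstract}

\section{Introduction}
Surveillance systems can follow an infectious disease through a population while there is still time to act, so that treatment can be allocated using a model fitted to the outbreak itself (Laber et al., 2018). Such data differ from those of a clinical trial. A trial with $L$ patients supplies $L$ independent replicates, whereas an epidemic among $L$ people supplies one trajectory, along which a single infection can change the future of everyone. Hu et al.\ (2019) proposed a version of Thompson sampling (Thompson, 1933) for this setting. Assuming that the sampled parameters are root-$t$ consistent, they showed that the strategy recommended at time $t$ has regret of order $(\log t/t)^{1/2}$. Their influenza experiments, however, last $10$ or $20$ days and involve up to $10^5$ people, and the advantage of their method appeared to grow with the population. Their bounds do not describe the effect of $L$.

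We ask how many independent replicates one interacting population is worth to a decision maker. We attach to each contact network a number $\sigma$, defined through the discounted size of outbreaks on it. Under the conditions of Section 2, the worst-case Bayes regret per capita over $T\ge q^2$ periods is of order $q(1+\sigma T^{1/2})$ up to logarithmic factors, and Thompson sampling with exact draws, exact planning and geometric holding times attains it. For a cohort of independent individuals, $\sigma^{-2}$ is of order $L$. The same is true of any network on which outbreaks grow more slowly than utility is discounted. When they grow faster, $\sigma^{-2}$ can be a smaller power of $L$. We find that power for homogeneous mixing and for two of the three network models in the experiments of Hu et al.\ (2019).

The problem is related to online learning under network interference. Gleich et al.\ (2025, 2026) and Wang et al.\ (2026) give regret bounds that track the size of the network. They study bandit problems, in which the effect of a treatment does not continue to spread in later periods. Nar et al.\ (2026) consider dynamic treatment on networks, and Qu et al.\ (2022) use the decay of influence with distance to learn local strategies. In stochastic control, value functions are known to be Lipschitz when the discount factor times the expansion rate of the dynamics is below one (Hinderer, 2005). Motte \& Pham (2022) obtain H\"older continuity beyond that threshold in mean-field control, with an exponent of the same form as ours. These continuity results are upper bounds. We are not aware of an earlier result that identifies the optimal dependence of regret on population size for dynamics on a given network.

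Our algorithm is the continuing posterior sampler of Xu et al.\ (2022), whose regret bound is polynomial in the numbers of states and actions; here both can be exponential in $L$. Osband \& Van Roy (2014a) avoid this dependence for factored models, but learn each factor separately. Osband \& Van Roy (2014b) allow shared parameters in episodic problems and leave a Lipschitz constant of the value function in the bound. Goo \& Hong (2026) establish minimax optimality of posterior sampling in episodic problems. Adelman et al.\ (2024) treat a single discounted stream on general spaces, with finitely many parameter values and informative transitions. Our main step is to identify which functions can arise as optimal values on a given network. This yields the upper and the lower bound with the same constant $\sigma$.

Section 2 describes the model and the algorithm. Section 3 states the regret bounds, and Section 4 evaluates them for particular networks. Section 5 discusses limitations and open problems. Proofs are in the Supplementary Material at the end of the paper.

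\section{Thompson sampling with network models}
Individuals $\ell=1,\ldots,L$, where $L\ge2$, are observed at times $t=1,2,\ldots$. Individual $\ell$ has state $X^t_\ell$ in a standard Borel space $\mathcal X$. The state of the system is $S^t=(t,X^t)$, so that weekly or seasonal patterns are allowed, and $S^1$ is fixed. At time $t$ the decision maker: (i) observes $S^t$; (ii) chooses $A^t$ from a set $\mathcal A^t$; and (iii) receives the per capita utility
\[
U(S^t,A^t)=\frac1L\sum_{\ell=1}^L u_\ell(t,X^t_\ell,A^t),\qquad 0\le u_\ell\le1,
\]
where the functions $u_\ell$ are known. A typical $\mathcal A^t$ consists of all ways to treat at most a given number of people.

We assume (A0) that $\mathcal A^t$ does not depend on $X^t$ and that, given the past, $X^{t+1}_1,\ldots,X^{t+1}_L$ are independent with densities $f_\ell(\cdot\mid S^t,A^t;\theta^*)$, where $\theta^*\in\Theta\subseteq\mathbb R^q$. Write $\mathcal K_\theta V(s,a)$ for the mean of $V(S^{t+1})$ given $(S^t,A^t)=(s,a)$ under $\theta$. Fix $\gamma\in(0,1)$ and let $V_\theta$ be the bounded solution of
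\[
V_\theta(s)=\max_a Q_\theta(s,a),\qquad Q_\theta(s,a)=U(s,a)+\gamma\mathcal K_\theta V_\theta(s,a).
\]
As part of (A0), the maximum is attained by a strategy $\pi_\theta$ and all these functions are jointly measurable. We write $V^\pi_\theta$ for the value of a strategy $\pi$.

A network is a matrix $P=(p_{i\ell})\in[0,1]^{L\times L}$, whose entry $p_{i\ell}$ bounds the influence of $i$ on $\ell$ over one period. Let $x\sd y=\{i:x_i\ne y_i\}$. We assume (A1) that for all $\ell,t,x,y,a$ and $\theta$,
\[
\mathrm{TV}\bigl\{f_\ell(\cdot\mid t,x,a;\theta),\,f_\ell(\cdot\mid t,y,a;\theta)\bigr\}\le 1-\prod_{i\in x\sd y}(1-p_{i\ell}),
\]
where TV is total variation distance. The product-form infection probability of Hu et al.\ (2019) satisfies (A1) with $p_{\ell\ell}=1$ and with $p_{i\ell}$ equal to the contact probability on each edge. If $p_{i\ell}=1$ on the diagonal and on the edges of a graph, and $p_{i\ell}=0$ elsewhere, then (A1) says only that transitions are local.

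The parameter $\theta^*$ is drawn from a known prior, scaled so that $\E\|\theta^*\|^2\le q$. For given $(s,a)$, let $f$ and $f'$ be the joint densities of the next state under $\theta$ and $\theta'$, and put
\[
\KL(\theta,\theta';s,a)=\int f\log(f/f'),\qquad B(\theta,\theta';s,a)=-\log\int(ff')^{1/2}.
\]
Both divergences are sums over individuals. Write $\|v\|_J^2=v^\T Jv$. For a horizon $T$, we assume (A2) that there are constants $\kappa\in(0,1]$ and $K\ge1$, and measurable positive semidefinite matrices $J=J(s,a)$ with $\tr J\le KL$, such that for all $\theta,\theta',s$ and $a$,
\[
B(\theta,\theta';s,a)\ge\kappa\|\theta-\theta'\|_J^2-1/T,\qquad
\KL(\theta,\theta';s,a)\le\|\theta-\theta'\|_J^2+1/T.
\]
This holds, without the terms $1/T$, for logistic transitions with bounded covariates and parameters, and for Gaussian linear transitions with bounded regressors and known variance. Remark \ref{rem:analytic} covers nonlinear models. The matrix $J$ may be singular or zero, so (A2) does not require that $\theta^*$ can be estimated.

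The algorithm starts by drawing $\wt\theta^1$ from the prior. At each time $t$ it: (i) takes the action $A^t=\pi_{\wt\theta^t}(S^t)$; (ii) observes $S^{t+1}$; and (iii) sets $\wt\theta^{t+1}=\wt\theta^t$ with probability $\gamma$, and otherwise draws $\wt\theta^{t+1}$ from the current posterior. We call this Thompson sampling. The rule in (iii) is due to Xu et al.\ (2022) and needs no tuning. Some persistence is useful because a new draw in every period can explore poorly (Russo et al., 2018).

An early mistake in an epidemic may be irreversible, so each decision is judged in the state where it is made. The Bayes regret is
\[
\Reg(T)=\E\sum_{t=1}^T g^t,\qquad g^t=V_{\theta^*}(S^t)-Q_{\theta^*}(S^t,A^t)\ge0 .
\]
The expected shortfall from $V_{\theta^*}(S^t)$ of the discounted utility collected from time $t$ onwards equals $\sum_{h\ge0}\gamma^h\E g^{t+h}$. This shortfall is the expected residual regret of Adelman et al.\ (2024).

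\section{Regret bounds}
Given a set $D$ of individuals, define an outbreak as follows. Let $I_0=D$. In each period, every $i\in I_h$ transmits to every $\ell$ independently with probability $p_{i\ell}$, and $I_{h+1}$ is the set of recipients. The discounted per capita size of the outbreak is
\[
\phi(D)=\frac1L\sum_{h\ge0}\gamma^h\,\E|I_h| .
\]
Call a function $F$ of the individual states $\phi$-Lipschitz if $|F(x)-F(y)|\le\phi(x\sd y)$ for all $x,y$. For $F$ defined on $\{-1,1\}^L$, let $\wh F=\E\{F(\varepsilon)\varepsilon\}\in\mathbb R^L$, where $\varepsilon$ is uniform on $\{-1,1\}^L$. Thus $\wh F$ is the vector of main effects of $F$ in a full factorial design. The sensitivity of the network is
\begin{equation}\label{eq:sigma}
\sigma=\max\bigl\{\|\wh F\|:\ F:\{-1,1\}^L\to\mathbb R\mbox{ is $\phi$-Lipschitz}\bigr\}.
\end{equation}
It depends only on $P$ and $\gamma$.

\begin{theorem}\label{thm:upper}
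Assume (A0)--(A2) and let $\Lambda=\log(2KLT)$. Thompson sampling satisfies
\[
\Reg(T)\le\frac{7q\Lambda^2}{(1-\gamma)^2}+15\,q\,\sigma\left\{\frac{T\Lambda^3}{\kappa(1-\gamma)}\right\}^{1/2}.
\]
\end{theorem}

\begin{theorem}\label{thm:lower}
For every network $P$, every $q\ge1$ and every $T\ge q^2$, there are a model with binary individual states and a prior, satisfying (A0)--(A2) with $K=q$ and $\kappa=1/16$, under which every algorithm has
\[
\Reg(T)\ge c_\gamma\, q\left(1+\frac{\sigma T^{1/2}}{\log L}\right).
\]
The constant $c_\gamma>0$ depends only on $\gamma$.
\end{theorem}

For fixed $\gamma$, the two bounds agree up to logarithmic factors in their dependence on $T$, on $q$ and on the network. For a cohort of individuals who do not interact, $P$ is the identity and $\sigma^{-2}=4(1-\gamma)^2L$. We therefore call $\sigma^{-2}$ the effective size of the population. Up to time $\sigma^{-2}$, the cumulative regret of Thompson sampling is at most $q$ times a logarithmic factor.

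The bounds agree for the following reason. Every optimal value function is $\phi$-Lipschitz, although the optimal strategy may change every treatment in response to one individual. Conversely, every $\phi$-Lipschitz function on $\{-1,1\}^L$ is, up to an affine transformation and a small error, an optimal value function on the same network. The converse uses a treatment cost that need not be additive over individuals. Proposition \ref{prop:budget} shows that under homogeneous mixing an ordinary treatment budget is enough.

The same constant governs the accuracy of the recommended strategy when consistency is assumed. The next result needs no prior and applies to any way of choosing $\wt\theta^t$.

\begin{corollary}\label{cor:plugin}
Assume (A0), (A1) and that $\KL(\theta,\theta';s,a)\le KL\|\theta-\theta'\|^2$ for all $\theta,\theta',s$ and $a$. Then $\wh\pi^t=\pi_{\wt\theta^t}$ satisfies
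\[
\sup_s\bigl\{V_{\theta^*}(s)-V^{\wh\pi^t}_{\theta^*}(s)\bigr\}\le\frac{4\sigma(KL)^{1/2}}{1-\gamma}\,\|\wt\theta^t-\theta^*\| .
\]
For fixed $K$ and $\gamma$, this is $O_P(\sigma t^{-1/2})$ whenever $\wt\theta^t-\theta^*=O_P\{(Lt)^{-1/2}\}$.
\end{corollary}

In particular, the corollary applies to the Gaussian draws of Hu et al.\ (2019) when they converge at the rate $(Lt)^{-1/2}$ and planning is exact.

\begin{remark}\label{rem:analytic}
Theorem \ref{thm:upper} covers analytic models at a further logarithmic cost. Let $\mathcal X$ be finite and $\Theta=[-1,1]^{q_0}$. Suppose that each transition probability either vanishes identically in $\theta$ or is at least $p_0>0$. Suppose also that they all extend analytically, with a common bound, to a common complex neighbourhood of $\Theta$. The infection probability of Hu et al.\ (2019) has this form when degrees, covariates and parameters are bounded and the contact probability is bounded away from zero.

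If $\Delta^2$ is the sum of squared differences between the individual transition probabilities under $\theta$ and $\theta'$, then $B\ge\Delta^2/8$ and $\KL\le\Delta^2/p_0$. Chebyshev expansions converge geometrically. Hence each probability is within $(LT)^{-2}p_0/(10|\mathcal X|)$ of some $v^\T\eta(\theta)$, where $\|v\|$ is bounded and $\eta$ lists $q=O\{\log^{q_0}(LT)\}$ products of Chebyshev polynomials. Then (A2) holds for the parameter $\eta$, with $J=2p_0^{-1}\sum vv^\T$ and $\kappa=p_0/32$. Reparameterizing does not change the algorithm, so its regret is at most $1+\sigma T^{1/2}$ times a constant and a power of $\log(LT)$.
\end{remark}

\section{Illustrative networks}
We now evaluate $\sigma$ as $L\to\infty$ with all other quantities fixed. The first example gives the phase transition up to constant factors. The second shows how it depends on the structure of a sparse network.

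\subsection{Homogeneous mixing}
For $R>0$ define
\[
s_L(R)=\sum_{h\ge0}\gamma^h\min\bigl(1,R^hL^{-1/2}\bigr)\asymp
\begin{cases}
L^{-1/2}, & \gamma R<1,\\
L^{-1/2}\log L, & \gamma R=1,\\
L^{-\log(1/\gamma)/(2\log R)}, & \gamma R>1.
\end{cases}
\]
Let $\|P\|$ be the spectral norm of $P$. Homogeneous mixing means that $p_{i\ell}=R/L$ for all $i$ and $\ell$. Then $\|P\|=R$, and a small outbreak grows by a factor of about $R$ in each period.

\begin{theorem}\label{thm:mixing}
Every network satisfies $L^{-1/2}\le2\sigma\le s_L(\|P\|)$. Under homogeneous mixing with $R>1$, $\sigma\asymp s_L(R)$.
\end{theorem}

Interaction therefore costs only a constant factor while $\gamma\|P\|$ stays below a constant less than one, even if outbreaks are supercritical. Beyond the threshold the loss can be severe. Under homogeneous mixing with $\gamma=0.9$ and $R=1.5$, the effective size grows as about $L^{0.26}$.

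The slow rate already occurs in the following seasonal epidemic. Each season has days $0,\ldots,H$. On day $0$ the decision maker picks a prevention programme $b\in\{-1,1\}$. Each individual, whatever their previous state, is then infected independently with probability $(1-b\theta)/5$. On day $1$ at most $\lfloor L/5\rfloor$ people can be treated, and the untreated cases are infectious. The disease then spreads without treatment until day $H$. Utility is zero on day $0$, and on other days it is the proportion of people who are not infectious.

\begin{proposition}\label{prop:budget}
Consider this epidemic under homogeneous mixing with $R>1$, with $\theta^*$ uniform on $\pm(4LT)^{-1/2}$. For a suitable $H\asymp\log L$, all large $L$ and all $T\ge1$, every algorithm has $\Reg(T)\ge c\,s_L(R)T^{1/2}/\log L$, where $c>0$ depends only on $\gamma$ and $R$.
\end{proposition}

This example explains the exponent. When the budget matches the expected demand, chance alone can leave about $L^{1/2}$ cases untreated. They reach a fixed fraction of the population after about $h=\log L/(2\log R)$ periods, and $\gamma^h$ is the rate in the third case of $s_L(R)$.

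\begin{remark}\label{rem:ranking}
Corollary \ref{cor:plugin} has an analogue for a restricted class $\Pi$. Suppose that under each $\pi\in\Pi$ and each $\theta$, changing $k$ individual states changes utility by at most $C_0k/L$, where $C_0\ge1$. Suppose also that it changes the individual transition laws by total variation distances that sum to at most $Rk$. Both bounds include effects through the action. A rule that treats those with the highest individual scores, with ties broken in a fixed order, changes at most $2k$ treatments. By coupling, $V^\pi_\theta$ is then Lipschitz for the set function $\sum_h\gamma^h\min(1,C_0R^h|D|/L)$. Lemmas \ref{lem:response} and \ref{lem:sigma}(a) show that the bound of Corollary \ref{cor:plugin} holds for the strategy that is best in $\Pi$ under $\wt\theta^t$ from a given initial state, relative to the best one under $\theta^*$, with $C_0s_L(R)/2$ in place of $\sigma$.
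\end{remark}

\subsection{Sparse contact networks}
Given an undirected graph and a contact probability $p\in(0,1]$, let $p_{\ell\ell}=1$, let $p_{i\ell}=p$ on the edges, and let $p_{i\ell}=0$ otherwise.

\begin{theorem}\label{thm:sparse}
(i) Consider a sequence of graphs in each of which all balls of radius $h$ have the same size $b_h$, such as tori or other vertex-transitive graphs. Then $\sigma=O(L^{-1/2})$ for every $\gamma\in(0,1)$ if and only if $\sup_L b_h=e^{o(h)}$ as $h\to\infty$.

(ii) For the Erd\H{o}s--R\'enyi graph with edge probability $d/L$, where $d>1$, put $R=1+p(d-1)$. Then, in probability,
\[
\frac{\log\sigma^{-2}}{\log L}\to\min\left\{1,\frac{\log(1/\gamma)}{\log R}\right\}.
\]

(iii) For the Barab\'asi--Albert graph, as defined by Bollob\'as \& Riordan (2004), with at least two edges per new vertex, $\log\sigma^{-2}/\log L\to0$ in probability.
\end{theorem}

On a lattice, then, a population is worth a constant multiple of its size. On a preferential attachment network its size brings no polynomial gain in the worst case, however small $\gamma$ and $p$ are.

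\begin{remark}
Part of the loss in (ii) is created by feedback. Take $p=1$ and binary states, and fix all actions in advance. The mean utility of an individual after $h$ periods then depends only on the initial states within distance $h$. If such balls have at most $b_h$ members, the Cauchy--Schwarz and Bessel inequalities bound the norm of the main effects of the value by $\sum_h\gamma^h(b_h/L)^{1/2}/2$. In the Erd\H{o}s--R\'enyi graph we may take $b_h=Cd^h\log L$, with probability tending to one (Bordenave et al., 2018). The bound is therefore $L^{-1/2+o(1)}$ when $\gamma^2d<1$, whereas $\sigma$ is polynomially larger as soon as $\gamma d>1$.
\end{remark}

\section{Discussion}
For the models considered here, one stream of data from a network behaves in the worst case like data from a cohort of about $\sigma^{-2}$ independent individuals, and Thompson sampling attains the corresponding regret up to logarithmic factors. The effective size depends on the objective as well as on the network, since a more patient decision maker may gain less from the same population.

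These results have limitations. The lower bounds concern least favourable models, and a particular epidemic may be much easier. We have not tried to match the logarithmic factors or the powers of $1-\gamma$. Theorem \ref{thm:upper} requires exact posterior draws and exact planning, which may be infeasible in a large network. Corollary \ref{cor:plugin} and Remark \ref{rem:ranking} allow Gaussian draws and simple strategies, but they need a rate of convergence for the draws. It remains open whether a computationally efficient method attains the bound without such an assumption, and whether $\sigma$ can be approximated efficiently from an observed network.

\section*{Supplementary material}

\subsection*{S1. Lipschitz functions and sensitivity}
Let $\phi_H$ be the sum defining $\phi$ restricted to $h<H$, so that
\[
0\le\phi-\phi_H\le\gamma^H/(1-\gamma).
\]
If the same transmission variables are used for all initial sets, the outbreak from $D\cup D'$ is the union of the outbreaks from $D$ and $D'$. Hence $\phi$ and $\phi_H$ are monotone and subadditive. The first lemma is a disagreement coupling in the manner of van den Berg \& Maes (1994).

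\begin{lemma}\label{lem:value}
Under (A0) and (A1), $x\mapsto V_\theta(t,x)$ is $\phi$-Lipschitz for all $t$ and $\theta$.
\end{lemma}

\begin{proof}
Let $\delta$ be the supremum of $V_\theta(t,x)-V_\theta(t,y)-\phi(x\sd y)$ over $t,x,y$, which is finite. Fix $t,x,y$ and put $D=x\sd y$. The action $a=\pi_\theta(t,x)$ is also feasible at $(t,y)$. Couple the two next states under $a$ maximally in each coordinate and independently across coordinates. By (A1), the set on which they disagree is stochastically contained in $I_1$. Since $\phi(D)=|D|/L+\gamma\E\phi(I_1)$,
\[
V_\theta(t,x)-V_\theta(t,y)\le Q_\theta(t,x,a)-Q_\theta(t,y,a)\le|D|/L+\gamma\{\E\phi(I_1)+\delta\}=\phi(D)+\gamma\delta .
\]
Thus $\delta\le\gamma\delta$, and so $\delta\le0$.
\end{proof}

The next two lemmas hold for any nonnegative monotone set function $\phi$, with $\sigma$ defined by (\ref{eq:sigma}).

\begin{lemma}\label{lem:response}
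Let $F:\mathcal X^L\to\mathbb R$ be measurable and $\phi$-Lipschitz.

(a) If $X_1,\ldots,X_L$ are independent and $\E z_i(X_i)=0$ for all $i$, then
\[
\Bigl|\E\Bigl\{F(X)\sum_i z_i(X_i)\Bigr\}\Bigr|\le\sigma\Bigl\{2\sum_i\E z_i(X_i)^2\Bigr\}^{1/2}.
\]

(b) If $\mu$ and $\nu$ are product distributions, then $|\E_\nu F-\E_\mu F|\le\sigma\{2\KL(\mu,\nu)+2\KL(\nu,\mu)\}^{1/2}$.
\end{lemma}

\begin{proof}
(a) Take two copies $X^{(1)},X^{(-1)}$ of $X$ and uniform signs $\varepsilon$, all independent. Let $X^{(\varepsilon)}$ have coordinates $X_i^{(\varepsilon_i)}$. Then $X^{(\varepsilon)}$ and $X^{(-\varepsilon)}$ are independent copies of $X$. Put $v_i=z_i(X_i^{(1)})-z_i(X_i^{(-1)})$. The expectation in (a) equals
\[
\E\Bigl[F(X^{(\varepsilon)})\sum_i\bigl\{z_i(X_i^{(\varepsilon_i)})-z_i(X_i^{(-\varepsilon_i)})\bigr\}\Bigr]=\E\bigl\{F(X^{(\varepsilon)})\,\varepsilon^\T v\bigr\}.
\]
Given the two copies, $\varepsilon\mapsto F(X^{(\varepsilon)})$ is $\phi$-Lipschitz because $\phi$ is monotone. The right side is therefore at most $\sigma\E\|v\|$ in absolute value, and $\E\|v\|^2=2\sum_i\E z_i^2$.

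(b) Let $f_i$ and $f_i'$ be the marginal densities. For $0<u<1$, let $\E_u$ refer to the product of the densities $f_{i,u}=(1-u)f_i+uf_i'$. The derivative of $\E_uF$ is $\E_u(F\sum_iz_i)$, where $z_i=(f_i'-f_i)/f_{i,u}$ has mean zero. Moreover,
\[
\int_0^1\E_uz_i^2\,du=\int(f_i'-f_i)\log(f_i'/f_i).
\]
Apply (a), integrate over $u$ and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:sigma}
(a) If $\phi(D)\le c_0+\sum_{i\in D}c_i$ for all $D$, where $c_0,\ldots,c_L\ge0$, then $2\sigma\le c_0+(\sum_{i\ge1}c_i^2)^{1/2}$.

(b) Let $\mathcal U$ be a set of $n$ individuals. If $\phi(D)\ge c|D|$ for all $D\subseteq\mathcal U$ with $|D|\le2n^{1/2}$, then $\sigma\ge cn^{1/2}/4$.
\end{lemma}

\begin{proof}
(a) Given a $\phi$-Lipschitz $F$, use the construction of McShane (1934) and put $F_1(x)=\min_y\{F(y)+\sum_{i\in x\sd y}c_i\}$. Changing coordinate $i$ changes $F_1$ by at most $c_i$, so its $i$th main effect is at most $c_i/2$ in absolute value. Also $0\le F-F_1\le c_0$, so the main effects of $F-F_1$ have norm at most $c_0/2$ by Bessel's inequality.

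(b) Let $m=\lfloor2n^{1/2}\rfloor$, so that $m^2\ge2n$. Let $F(x)$ be $c/2$ times the sum $\sum_{i\in\mathcal U}x_i$ truncated to $[-m,m]$. If $D=x\sd y$, then $|F(x)-F(y)|\le c\min(|D\cap\mathcal U|,m)\le\phi(D)$. For $i\in\mathcal U$, Chebyshev's inequality gives
\[
\wh F_i\ge\frac c2\,\pr\Bigl(\Bigl|\sum_{j\in\mathcal U\setminus\{i\}}\varepsilon_j\Bigr|<m\Bigr)\ge\frac c4. \qedhere
\]
\end{proof}

Let $n_h(i)$ be the mean of $|I_h|$ when $I_0=\{i\}$, and let $\bar n_h=\{L^{-1}\sum_in_h(i)^2\}^{1/2}$. By subadditivity we may take $c_i=\phi_H(\{i\})$ and $c_0=\gamma^H/(1-\gamma)$ in Lemma \ref{lem:sigma}(a). Thus, for $0\le H\le\infty$,
\begin{equation}\label{eq:growth}
2\sigma\le L^{-1/2}\sum_{h<H}\gamma^h\bar n_h+\frac{\gamma^H}{1-\gamma}.
\end{equation}

\subsection*{S2. Proofs of Theorem \ref{thm:upper} and Corollary \ref{cor:plugin}}
Write $J^t=J(S^t,A^t)$ and $G^t=\mathrm{Id}+\sum_{v<t}J^v$. The next lemma uses the information inequality of Zhang (2006).

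\begin{lemma}\label{lem:draw}
Condition on the times at which draws are made. A draw $\vartheta$ made at time $u\le T$ satisfies $\E\|\vartheta-\theta^*\|_{G^u}^2\le7q\Lambda/\kappa$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the history before the draw, including $S^u$ and the earlier draws, and let $\mathcal I$ be the mutual information between $\theta^*$ and $\mathcal H$. Put $Y=\theta^*+(KLT)^{-1/2}Z$, with $Z$ an independent standard normal vector. The mutual information between $\theta^*$ and $Y$ is at most $(q/2)\log(1+KLT)$. Let $\theta'$ be a conditionally independent copy of $\theta^*$ given $Y$, so that $\E\|\theta^*-\theta'\|^2\le2q/(KLT)$. By convexity, the mutual information between $\theta^*$ and $\mathcal H$ given $Y$ is at most the mean divergence between the laws of $\mathcal H$ under $\theta^*$ and $\theta'$. By the chain rule and (A2), this is at most $2q+1$. Hence $\mathcal I\le q\Lambda/2+2q+1$.

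Let $\mathcal L$ be the likelihood at time $u$, and put
\[
\zeta(\theta)=\tfrac12\log\{\mathcal L(\theta)/\mathcal L(\theta^*)\}+\sum_{v<u}B(\theta^*,\theta;S^v,A^v).
\]
For fixed $\theta$, $e^{\zeta(\theta)}$ is a product of factors with conditional mean one. Let $\nu$ and $\nu^u$ be the prior and the posterior. The variational formula for relative entropy gives
\[
\int\zeta\,d\nu^u\le\KL(\nu^u,\nu)+\log\int e^{\zeta}d\nu .
\]
Taking expectations and using Jensen's inequality, we obtain $\E\zeta(\vartheta)\le\mathcal I$.

The variables $\log(d\nu^u/d\nu)(\vartheta)$ and $\log(d\nu^u/d\nu)(\theta^*)$ have the same distribution, and are integrable because $\mathcal I<\infty$. So the log likelihood ratio in $\zeta(\vartheta)$ has mean zero, and (A2) gives
\[
\kappa\,\E\sum_{v<u}\|\vartheta-\theta^*\|_{J^v}^2\le\mathcal I+1.
\]
The result follows because $\E\|\vartheta-\theta^*\|^2\le2q$ and $\Lambda\ge1$.
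\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We first reduce regret to prediction error, following Osband et al.\ (2013) and Xu et al.\ (2022). Define
\[
\Delta^t=V_{\theta^*}-V_{\wt\theta^t},\qquad e^t=\gamma(\mathcal K_{\wt\theta^t}-\mathcal K_{\theta^*})V_{\wt\theta^t}(S^t,A^t).
\]
Since $A^t$ is optimal under $\wt\theta^t$,
\[
g^t-e^t=\Delta^t(S^t)-\gamma\mathcal K_{\theta^*}\Delta^t(S^t,A^t).
\]
A new draw has the same conditional distribution as $\theta^*$. Hence $\E\Delta^1(S^1)=0$ and $\E\Delta^{t+1}(S^{t+1})=\gamma\E\Delta^t(S^{t+1})$. The expectations telescope, and
\begin{equation}\label{eq:telescope}
\Reg(T)\le\frac1{1-\gamma}+\E\sum_{t=1}^Te^t .
\end{equation}

Lemmas \ref{lem:value} and \ref{lem:response}(b), together with (A2), give $e^t\le2\sigma(\|\wt\theta^t-\theta^*\|_{J^t}+T^{-1/2})$. Also $e^t\le1/(1-\gamma)$. Let $\tau\le t$ be the time at which $\wt\theta^t$ was drawn, and put
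\[
Z_t=\|\wt\theta^t-\theta^*\|_{G^\tau},\qquad w_t^2=\tr\{(G^\tau)^{-1}J^t\},\qquad W=\sum_{t=1}^T\min(1,w_t^2).
\]
Then $\|\wt\theta^t-\theta^*\|_{J^t}\le Z_tw_t$, and at most $W$ periods have $w_t>1$. Use the trivial bound on $e^t$ in those periods and the first bound in the others. By the Cauchy--Schwarz inequality and Lemma \ref{lem:draw},
\begin{equation}\label{eq:cs}
\E\sum_{t=1}^Te^t\le\frac{\E W}{1-\gamma}+2\sigma T^{1/2}\bigl\{1+(7q\Lambda\,\E W/\kappa)^{1/2}\bigr\}.
\end{equation}

We bound $W$ by the usual determinant argument (Abbasi-Yadkori et al., 2011). The draw times cut $\{1,\ldots,T\}$ into blocks. Let $M$ be the length of the longest block. For a block $\{u,\ldots,u'-1\}$, put $y=\tr\{(G^u)^{-1}(G^{u'}-G^u)\}$. Its contribution to $W$ is at most
\[
M\min(1,y)\le2M\log(1+y)\le2M\log(\det G^{u'}/\det G^u).
\]
Hence $W\le2M\log\det G^{T+1}\le2Mq\Lambda$. Since $\pr(M>m)\le T\gamma^m$, we have $\E M\le(2+\log T)/(1-\gamma)$. Thus $\E W\le6q\Lambda^2/(1-\gamma)$. Substitution in (\ref{eq:telescope}) and (\ref{eq:cs}) completes the proof.
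\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:plugin}]
By Lemmas \ref{lem:value} and \ref{lem:response}(b), $|(\mathcal K_{\theta^*}-\mathcal K_{\wt\theta^t})V_{\wt\theta^t}|$ is at most $\epsilon=2\sigma(KL)^{1/2}\|\wt\theta^t-\theta^*\|$. Under $\theta^*$, therefore, both the Bellman optimality operator and the evaluation operator of $\wh\pi^t$ move $V_{\wt\theta^t}$ by at most $\epsilon$ in supremum norm. Both are $\gamma$-contractions, so both fixed points lie within $\epsilon/(1-\gamma)$ of $V_{\wt\theta^t}$.
\end{proof}

\subsection*{S3. Proof of Theorem \ref{thm:lower}}
We construct one model for each term of the bound; the harder of the two proves the theorem. For random signs with means $m,m'\in[-1/2,1/2]$, the inequalities $\KL\le\chi^2$ and $B\ge\mathrm{TV}^2/2$ give
\begin{equation}\label{eq:signs}
\KL\le2(m-m')^2,\qquad B\ge(m-m')^2/8 .
\end{equation}

\emph{The term $q$.} Let $\theta^*$ be uniform on $\{-1,1\}^q$ and let $u_\ell$ be the indicator that $x_\ell=1$. At time $t\le q$ the action is a sign $b$, and the next states are independent signs with mean $b\theta_t/2$. Later states are uniform. Then (A1) holds for any network, and (A2) holds with $J$ having the single nonzero entry $L/2$ in position $(t,t)$. Nothing is known about $\theta^*_t$ at time $t$, and the wrong sign costs $\gamma/2$. So $\Reg(T)\ge\gamma q/4$.

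\emph{Realizing a Lipschitz function as a value.} The function $\sum_ix_i/(2L)$ shows that $2\sigma\ge L^{-1/2}$. Let $F$ attain (\ref{eq:sigma}), shifted so that $0\le F\le1/(1-\gamma)$. Let $H$ be the least positive integer with $\gamma^H/(1-\gamma)\le L^{-1/2}/2$, and define
\[
F_H(x)=\max_{a\in\{-1,1\}^L}\{F(a)-\phi_H(x\sd a)\}.
\]
This function is $\phi$-Lipschitz because $\phi_H$ is monotone and subadditive. Taking $a=x$ gives $F_H\ge F$, and the Lipschitz property of $F$ gives $F_H\le F+\gamma^H/(1-\gamma)\le F+\sigma$. Hence $\|\wh{F_H}\|\ge\sigma/2$ by Bessel's inequality. Let $w$ be the unit vector in the direction of $\wh{F_H}$.

Let $\delta=1/(16T^{1/2})$, so that $q\delta\le1/16$, and let $\theta^*$ be uniform on $\{-\delta,\delta\}^q$. Divide time into seasons with days $0,\ldots,H$, starting with day $0$ at $t=1$.

On day $0$ the action is $b\in\{-1,1\}^q$, utility is zero, and the next states are independent signs with means $w_\ell b^\T\theta$. On day $j\ge1$ the action is $a\in\{-1,1\}^L$. It is unrestricted if $j=1$ and must equal $(-1,\ldots,-1)$ if $j>1$. The individuals in $x\sd a$ are infectious: the next state of $\ell$ is $1$ with probability $1-\prod_{i\in x\sd a}(1-p_{i\ell})$, and is $-1$ otherwise. The utilities on day $j\ge1$ are
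\[
u_\ell=\frac{1-\gamma}2\bigl\{1(x_\ell=a_\ell)+1(j=1)F(a)\bigr\}\in[0,1].
\]

For two states $x$ and $y$, the infectious sets differ only within $x\sd y$. The two products are thus a common factor in $[0,1]$ times numbers between $\prod_{i\in x\sd y}(1-p_{i\ell})$ and $1$, which proves (A1). By (\ref{eq:signs}), (A2) holds with $J=2bb^\T$ on day $0$ and $J=0$ otherwise.

The value on day $0$ does not depend on the individual states. So the optimal value on day $1$ is $(1-\gamma)F_H(x)/2$ plus a term that does not depend on $x$. Let $\psi(u)$ be the mean of $F_H$ under independent signs with means $uw_\ell$. On day $0$,
\begin{equation}\label{eq:Q}
Q_\theta(s,b)=\tfrac12\gamma(1-\gamma)\,\psi(b^\T\theta)+\mbox{a term not depending on $b$}.
\end{equation}

\emph{The slope of $\psi$.} We have $\psi'(0)=\|\wh{F_H}\|\ge\sigma/2$. For $|u|\le1/2$, the scores $z_i=w_iX_i/(1+uw_iX_i)$ have mean zero and variance at most $4w_i^2/3$, and $\psi''(u)=\E(F_H\sum_{i\ne j}z_iz_j)$. The double sum is four times the average, over all sets $C$ of individuals, of $(\sum_{i\in C}z_i)(\sum_{j\notin C}z_j)$. Let $v$ and $v'$ be the variances of these two factors, so that $v+v'\le4/3$. Conditioning on the coordinates outside $C$ and applying Lemma \ref{lem:response}(a) gives
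\[
\Bigl|\E\Bigl(F_H\sum_{i\in C}z_i\sum_{j\notin C}z_j\Bigr)\Bigr|\le\sigma(2vv')^{1/2}\le\sigma .
\]
Thus $|\psi''|\le4\sigma$, and $\psi'\ge\sigma/4$ on $[-1/16,1/16]$.

\emph{Testing.} We finish with the hypercube argument used for linear bandits (Dani et al., 2008). By (\ref{eq:Q}), on each day $0$,
\[
g^t\ge\tfrac14\gamma(1-\gamma)\,\sigma\delta\,\bigl|\{j:b_j\ne\mathrm{sign}\,\theta^*_j\}\bigr| .
\]
For two parameters that differ in one coordinate, the laws of the history up to time $T$ have divergence at most $8T\delta^2=1/32$, whatever the algorithm. By Pinsker's inequality, each $b_j$ is wrong with probability at least $1/4$. At least $T/(H+1)$ seasons start by time $T$, so
\[
\Reg(T)\ge\frac{\gamma(1-\gamma)\,q\,\sigma T^{1/2}}{256(H+1)} .
\]
Finally, $H+1\le C_\gamma\log L$. \qed

\subsection*{S4. Proofs of Theorem \ref{thm:mixing} and Proposition \ref{prop:budget}}
From here on, $c$ and $C$ denote positive constants that do not depend on $L$ or $T$.

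\begin{proof}[Proof of Theorem \ref{thm:mixing}]
The bound $2\sigma\ge L^{-1/2}$ was shown in Section S3. Counting transmission paths gives $n_h(i)\le(P^h\mathbf 1)_i$, so $\bar n_h\le\|P\|^h$. Apply (\ref{eq:growth}) with $H$ the least $h$ such that $\|P\|^h>L^{1/2}$, or with $H=\infty$ if there is none. This gives $2\sigma\le s_L(\|P\|)$.

Under homogeneous mixing, let $N_h=|I_h|$, $N_0=k\ge1$ and $\rho=R/(R-1)$. Given $N_h$, the variable $N_{h+1}$ is binomial with $L$ trials and success probability $1-(1-R/L)^{N_h}$. Therefore
\[
RN_h-\frac{R^2N_h^2}{2L}\le\E(N_{h+1}\mid N_h)\le RN_h,\qquad\E(N_{h+1}^2\mid N_h)\le R^2N_h^2+RN_h .
\]
Iterating these inequalities gives first $\E N_h^2\le\rho k^2R^{2h}$ and then
\[
\E N_h\ge kR^h\{1-\rho^2kR^h/(2L)\}.
\]
Let $H$ be the least $h$ such that $R^h>L^{1/2}/(2\rho^2)$, which is positive for large $L$. If $k\le2L^{1/2}$ and $h<H$, then $\E N_h\ge kR^h/2$. Moreover $\gamma^H\le CL^{-1/2}(\gamma R)^{H-1}$, so $s_L(R)\le CL^{-1/2}\sum_{h<H}(\gamma R)^h$. Hence
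\begin{equation}\label{eq:mixing}
\phi_H(D)\ge c\,|D|L^{-1/2}s_L(R)\qquad(|D|\le2L^{1/2}).
\end{equation}
Lemma \ref{lem:sigma}(b) with $n=L$ now gives $\sigma\ge c\,s_L(R)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:budget}]
Take $H$ as in (\ref{eq:mixing}) and let $M=\lfloor L/5\rfloor$. Here $\phi_H(D)$ is a nondecreasing function of $|D|$, so it is optimal to treat as many cases as possible. If there are $N$ cases on day $1$, the optimal value is a constant minus $\chi(N)$, where $\chi(N)$ is the value of $\phi_H$ on sets of size $\max(N-M,0)$.

Let $\psi(u)=\E\chi(N)$ for $N$ binomial with parameters $L$ and $u$. Let $N'$ be an independent copy of $N$ and put $k=\lceil L^{1/2}\rceil$. Since $\chi$ is nondecreasing,
\[
u(1-u)\psi'(u)=\tfrac12\E\bigl[\{\chi(N)-\chi(N')\}(N-N')\bigr]\ge k\,\chi(M+k)\,\pr(N\ge M+k)\,\pr(N\le M).
\]
For $|u-1/5|\le L^{-1/2}$ and large $L$, both probabilities are bounded away from zero by the Berry--Esseen theorem. By (\ref{eq:mixing}), $\psi'\ge cL^{1/2}s_L(R)$ on this interval. The wrong programme therefore has $g^t\ge c\,s_L(R)T^{-1/2}$.

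The two infection probabilities differ by $(25LT)^{-1/2}$. For large $L$, the laws of the history under the two parameter values thus have divergence at most $1/2$. So the programme is wrong with probability at least $1/4$ in each of at least $T/(H+1)$ seasons.
\end{proof}

\subsection*{S5. Proof of Theorem \ref{thm:sparse}}
Give each edge an independent delay, equal to $k\ge1$ with probability $p(1-p)^{k-1}$. Then $I_h$ is distributed as the set of vertices joined to $D$ by a path of total delay at most $h$.

\emph{Parts (i) and (iii).} Let $\mathcal N_h(D)$ be the set of vertices within graph distance $h$ of $D$. By Markov's inequality, each is infected by time $2h/p$ with probability at least $1/2$. Thus $\phi(D)\ge\gamma^{2h/p}|\mathcal N_h(D)|/(2L)$, and
\[
F(x)=\frac{\gamma^{2h/p}}{4L}\sum_\ell\mathrm{sign}\Bigl(\sum_{i\in\mathcal N_h(\{\ell\})}x_i\Bigr)
\]
is $\phi$-Lipschitz. A sum of $b$ independent uniform signs has mean absolute value at least $(b/3)^{1/2}$. If every ball of radius $h$ has at least $b$ members, it follows that
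\begin{equation}\label{eq:balls}
\sigma\ge L^{-1/2}\sum_i\wh F_i\ge\gamma^{2h/p}(b/L)^{1/2}/7 .
\end{equation}

In (i), if $\sigma=O(L^{-1/2})$, then (\ref{eq:balls}) gives $\sup_Lb_h\le C_\gamma\gamma^{-4h/p}$. If this holds for every $\gamma<1$, then $\sup_Lb_h=e^{o(h)}$. The converse follows from (\ref{eq:growth}) with $H=\infty$, since $\bar n_h\le b_h$.

For (iii), Bollob\'as \& Riordan (2004) prove that, with probability tending to one, the graph is connected and has diameter $\{1+o(1)\}\log L/\log\log L$. Take $h$ equal to the diameter and $b=L$ in (\ref{eq:balls}) to get $\sigma\ge L^{-o(1)}$. Also $2\sigma\le1/(1-\gamma)$, by (\ref{eq:growth}) with $H=0$.

\emph{Upper bound on $\sigma$ in (ii).} Reveal the edges of a vertex when it becomes infected. The number of revealed edges that are still waiting to transmit at time $j$ is dominated by a branching process $Y_j$, with $Y_0$ binomial$(L,d/L)$. In this process an edge persists with probability $1-p$, and is otherwise replaced by a binomial$(L,d/L)$ number of edges. The offspring distribution has mean $R>1$ and bounded variance, so $\E Y_j^2\le CR^{2j}$. Since $|I_h|\le1+\sum_{j<h}Y_j$, Jensen's inequality gives $\E\bar n_h\le CR^h$. By (\ref{eq:growth}), $\E\sigma\le Cs_L(R)$, and Markov's inequality gives the required bound.

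\emph{Lower bound on $\sigma$ in (ii).} We construct a set $\mathcal U$ for Lemma \ref{lem:sigma}(b). Fix $d_1\in(1,d)$ and put $R_1=1+p(d_1-1)$.

We use the following exploration. It starts from a generation $0$ and a disjoint pool of $L-o(L)$ vertices. No pair within the pool, or between the pool and generation $0$, has been examined. Given generations $0,\ldots,j$ of sizes $z_0,\ldots,z_j$, put $y_j=\sum_{m\le j}(1-p)^{j-m}z_m$. Scan the pool in a fixed order. Ask of each vertex only whether, for some $m\le j$, it is joined to generation $m$ by an edge of delay $j+1-m$. Move the first $z_{j+1}=\lceil d_1py_j\rceil$ vertices that answer yes from the pool to generation $j+1$, and then stop the scan. Declare failure if there are too few.

Earlier negative answers exclude only other values of the delays. So each answer is yes with conditional probability at least $1-\exp(-dpy_j/L)$. While $o(L)$ vertices have been used, Chernoff's bound shows that the step fails with probability at most $e^{-cy_j}$. If it succeeds, then $R_1y_j\le y_{j+1}\le R_1y_j+1$.

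First ignore the delays, that is, run the exploration with $p=1$, from a single vertex for $r=\lceil2\log\log L/\log d_1\rceil$ steps. This uses $O(\log^2L)$ vertices and succeeds with probability at least $\prod_{j\ge0}\{1-\exp(-cd_1^j)\}>0$. On success it yields a tree of depth $r$ whose last generation has at least $\log^2L$ vertices. Repeat this trial $\lfloor L/\log^6L\rfloor$ times, each time from a new vertex of the remaining pool. Let $\mathcal U$ be the set of roots of the successful trials. It depends only on the graph, and with probability tending to one its size $n$ is of order $L/\log^6L$. No pair within the remaining pool, or between the pool and the last generations of these trees, has been examined.

Now fix $D\subseteq\mathcal U$ with $1\le|D|=k\le2n^{1/2}$. Run the exploration with the delays, starting from the union of the last generations of the trees rooted in $D$, for $h=\lfloor\log L/(2\log R_1)\rfloor$ steps. It uses $O(kR_1^h\log^2L)=O(L/\log L)$ vertices and fails with probability at most $h\exp(-ck\log^2L)$. On success it reaches at least $kR_1^h$ vertices. There are at most $L^k$ sets of size $k$, so the event $\mathcal E$ that the exploration succeeds for every such $D$ has probability tending to one. Consequently, with probability tending to one, the graph is such that $\mathcal E$ has conditional probability at least $1/2$.

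Fix such a graph. Call a root fast if every edge of its tree has delay at most $m=\lceil\log^{1/2}L\rceil$. For large $L$, each root is fast with probability at least $1/2$, independently of $\mathcal E$. Apply $\mathcal E$ to the fast roots in $D$. The outbreak from $D$ then satisfies $\E|I_{rm+h}|\ge|D|R_1^h/4$, so
\[
\phi(D)\ge\gamma^{rm+h}|D|R_1^h/(4L)\qquad(D\subseteq\mathcal U,\ |D|\le2n^{1/2}).
\]
Since $rm=o(\log L)$ and $R_1^h\asymp L^{1/2}$, Lemma \ref{lem:sigma}(b) gives $\sigma\ge L^{-\log(1/\gamma)/(2\log R_1)-o(1)}$. Let $d_1$ increase to $d$, and recall that $2\sigma\ge L^{-1/2}$. \qed

\begin{thebibliography}{99}
\bibitem{aps} Abbasi-Yadkori, Y., P\'al, D. \& Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Adv. Neural Inf. Process. Syst.} 24.
\bibitem{ako} Adelman, D., Keceli, C. \& Olivares-Nadal, A. V. (2024). Thompson sampling for infinite-horizon discounted decision processes. arXiv:2405.08253.
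\bibitem{br} Bollob\'as, B. \& Riordan, O. (2004). The diameter of a scale-free random graph. \emph{Combinatorica} 24, 5--34.
\bibitem{blm} Bordenave, C., Lelarge, M. \& Massouli\'e, L. (2018). Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. \emph{Ann. Probab.} 46, 1--71.
\bibitem{dhk} Dani, V., Hayes, T. P. \& Kakade, S. M. (2008). The price of bandit information for online optimization. \emph{Adv. Neural Inf. Process. Syst.} 20.
\bibitem{glv1} Gleich, A., Laber, E. \& Volfovsky, A. (2025). Scalable policy maximization under network interference. Preprint.
\bibitem{glv2} Gleich, A., Laber, E. \& Volfovsky, A. (2026). Adaptive policy learning under unknown network interference. arXiv:2605.11191.
\bibitem{gh} Goo, T. \& Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
\bibitem{hin} Hinderer, K. (2005). Lipschitz continuity of value functions in Markovian decision processes. \emph{Math. Methods Oper. Res.} 62, 3--22.
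\bibitem{hu} Hu, T., Laber, E. B., Li, Z., Meyer, N. J. \& Pacifici, K. (2019). Note on Thompson sampling for large decision problems. arXiv preprint.
\bibitem{lab} Laber, E. B., Meyer, N. J., Reich, B. J., Pacifici, K., Collazo, J. A. \& Drake, J. M. (2018). Optimal treatment allocations in space and time for on-line control of an emerging infectious disease. \emph{J. R. Statist. Soc.} C 67, 743--789.
\bibitem{mcs} McShane, E. J. (1934). Extension of range of functions. \emph{Bull. Am. Math. Soc.} 40, 837--842.
\bibitem{mp} Motte, M. \& Pham, H. (2022). Mean-field Markov decision processes with common noise and open-loop controls. \emph{Ann. Appl. Probab.} 32, 1421--1458.
\bibitem{nar} Nar, B., Li, J., Ro\v{c}kov\'a, V. \& Toulis, P. (2026). Dynamic treatment on networks. arXiv:2605.06564.
\bibitem{orv} Osband, I., Russo, D. \& Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. \emph{Adv. Neural Inf. Process. Syst.} 26.
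\bibitem{ova} Osband, I. \& Van Roy, B. (2014a). Near-optimal reinforcement learning in factored MDPs. \emph{Adv. Neural Inf. Process. Syst.} 27.
\bibitem{ovb} Osband, I. \& Van Roy, B. (2014b). Model-based reinforcement learning and the eluder dimension. \emph{Adv. Neural Inf. Process. Syst.} 27.
\bibitem{qwl} Qu, G., Wierman, A. \& Li, N. (2022). Scalable reinforcement learning for multiagent networked systems. \emph{Oper. Res.} 70, 3601--3628.
\bibitem{rus} Russo, D., Van Roy, B., Kazerouni, A., Osband, I. \& Wen, Z. (2018). A tutorial on Thompson sampling. \emph{Found. Trends Mach. Learn.} 11, 1--96.
\bibitem{tho} Thompson, W. R. (1933). On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25, 285--294.
\bibitem{vm} van den Berg, J. \& Maes, C. (1994). Disagreement percolation in the study of Markov fields. \emph{Ann. Probab.} 22, 749--763.
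\bibitem{wan} Wang, X., Bastani, H., Bastani, O. \& Ren, Z. (2026). Learning to target with network interference. arXiv:2605.27794.
\bibitem{xdv} Xu, W., Dong, S. \& Van Roy, B. (2022). Posterior sampling for continuing environments. arXiv:2211.15931.
\bibitem{zha} Zhang, T. (2006). From $\varepsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2180--2210.
\end{thebibliography}

\end{document}
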